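\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\E{\mathbb E}
\def\eps{\varepsilon}
\def\Mc{\mathcal M}\def\Xc{\mathcal X}\def\Yc{\mathcal Y}
\def\Sb{\mathbf S}\def\Ub{\mathbf U}\def\1{\mathbf 1}
\def\supp{\operatorname{supp}}\def\conv{\operatorname{conv}}
\def\dist{\operatorname{dist}}\def\conc{{\rm conc}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{Step #1:}}
\newcommand{\pf}[1]{\par\medskip\noindent{\bf Proof#1.} }
\def\ep{\hfill$\Box$\par\medskip}

\title{The exact duality gap of entropic martingale optimal transport}
\author{Claude}
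\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropic approximation of martingale optimal transport on $\R^d$ returns a martingale coupling and a superhedge. De March proved that the gap between their prices is equivalent to $\frac d2\eps$, under regularity and geometric hypotheses on the unknown entropic potentials. We replace these hypotheses by one uniform integrability condition, and we deduce this condition from explicit assumptions on the cost and the marginals, in every dimension. The gap is then $(\frac d2+\Theta)\eps+o(\eps)$. The coupling accounts for $\frac d2$, and the hedge for an explicit constant $\Theta\ge0$. This constant vanishes when the optimal kernels are carried by the vertices of simplices, and an example shows that it can be positive. The results allow discretized marginals. Without any non-degeneracy of the cost, we bound the gap by $\frac d2\eps\ln\frac1\eps+C\eps$, uniformly in the grid.
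\end{abstract}

\section{Introduction}

Martingale optimal transport computes the largest price $\Sb$ of a derivative $c(X,Y)$ that is compatible with given laws $\mu$ and $\nu$ of the underlying at two dates, see Beiglb\"ock, Henry-Labord\`ere \& Penkner \cite{BHP} and Galichon, Henry-Labord\`ere \& Touzi \cite{GHT}. Explicit solutions are rare. Following Cuturi \cite{Cut} in classical transport, Guo \& Ob{\l}\'oj \cite{GO} and De March \cite{DM} proposed to solve the problem numerically after adding an entropic penalization of size $\eps$.

The penalized problem provides a martingale coupling $\P_\eps$, whose value $\P_\eps[c]$ is a lower bound on the price. It also provides a potential which, completed by a concave envelope, is a superhedge with some price $\Ub_\eps$. The duality gap $\Ub_\eps-\P_\eps[c]$ is therefore a computable certificate of accuracy. Theorem 5.5 of \cite{DM} states that
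\begin{equation}\label{eq:DM}
\Ub_\eps-\P_\eps[c]=\tfrac d2\,\eps+o(\eps).
\end{equation}
Its hypotheses describe the log-density of the kernels of $\P_\eps$ for all small $\eps$. This function has to be ${\rm C}^2$ near its peaks, with a non-degenerate and almost constant Hessian. It has to decay at a prescribed rate away from the peaks, and the peaks have to form a non-degenerate simplex. As explained in \cite{DM}, these hypotheses could not be checked. Moreover, the planar experiments reported there display kernels with four peaks.

Later work has clarified the problem for fixed $\eps$. Potentials were constructed by Nutz \& Wiesel \cite{NW} on the line and by Carlier, Malamut \& Sylvestre \cite{CMS} in any dimension, and Sinkhorn-type algorithms converge linearly \cite{KRW,BLS}. For $\eps\to0$, the papers \cite{CMS,CXZ} estimate the penalized value. In classical transport, the penalized value is known up to $O(\eps)$ by Carlier, Pegon \& Tamanini \cite{CPT}, and up to $o(\eps)$ in the settings of \cite{Pal,CGN,NPPT}. Malamut \& Sylvestre \cite{MS} proved that the entropic plan has suboptimality $\frac d2\eps+o(\eps)$ for the quadratic cost, when the marginals have compact support and finite Fisher information. These results concern integrals against the entropic plan. The price $\Ub_\eps$ involves a supremum over $y$, so it also depends on regions which $\P_\eps$ hardly charges. We know of no earlier proof of \eqref{eq:DM} from assumptions on $(\mu,\nu,c)$.

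Our main result, Theorem \ref{thm:main}, splits the gap into its two parts:
\[
\P_\eps[c]=\Sb-\tfrac d2\,\eps+o(\eps),\qquad \Ub_\eps=\Sb+\Theta\,\eps+o(\eps).
\]
The only hypothesis on $\P_\eps$ is a uniform integrability condition. The Gaussian shape of the peaks, which was assumed in \cite{DM}, becomes a conclusion. No simplex condition is needed. When it holds we find $\Theta=0$, so that the hedge is more accurate than the gap suggests. When it fails, \eqref{eq:DM} may be false, even for the planar cost used in \cite{DM}. Theorem \ref{thm:criteria} proves the uniform integrability from the data: on the line under the martingale Spence--Mirrlees condition, and in any dimension under a transversality condition.

The main tool is a maximal inequality for the entropic density, Lemma \ref{lem:max}, which requires no regularity of the marginals. It also gives a bound on the gap that does not depend on the number of grid points. Throughout, the support of $\mu$ lies in the interior of the convex hull of the support of $\nu$. Remark \ref{rem:compare} compares this framework with that of \cite{DM}.

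Section \ref{sec:prelim} sets up the problem and Section \ref{sec:rates} states the results. The proofs are in Section \ref{sec:proofs}. Section \ref{sec:example} computes an example with $\Theta>0$.

\medskip\noindent{\bf Notation}\quad
$X,Y$ are the coordinates of $\R^d\times\R^d$, $\P_x$ is the conditional law of $Y$ given $X=x$, and $\P[f]:=\int f\,d\P$. The convex order is $\preceq$, and $H$ is the relative entropy. The closed ball with radius $r$ and center $y$ is $B_r(y)$, or $B_r$ if $y=0$, and $|Z|$ is the Lebesgue measure of $Z$. For a function $f$ on $Z\subset\R^d$, $f_\conc(x)$ is the supremum of $\rho[f]$ over the probabilities $\rho$ on $Z$ with mean $x$. By Carath\'eodory's theorem, measures with $d+2$ atoms suffice. Constants $C$ may change from line to line and never depend on $\eps$.

We use two classical facts. By Alexandrov's theorem \cite[Theorem 14.25]{Vil}, a semiconvex function $\psi$ has a second order Taylor expansion at a.e.\ point. Its Hessian $D^2\psi$ is a.e.\ the derivative of $\nabla\psi$, and is the density of the absolutely continuous part of the distributional Hessian. Next, let $\Q_n\to\Q$ weakly on a product of Polish spaces, with a fixed first marginal. Then $\Q_n[\chi]\to\Q[\chi]$ for all bounded Borel $\chi$ that are continuous in the second variable at $\Q$-a.e.\ point (stable convergence, see \cite{JM}).

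\section{Preliminaries}\label{sec:prelim}

Let $\Mc(\mu,\nu)$ be the set of couplings $\P$ of $\mu$ and $\nu$ such that $\P_x$ has mean $x$, and let $\Sb:=\max_{\P\in\Mc(\mu,\nu)}\P[c]$. The following assumption is always in force.

\begin{Assumption}\label{ass:order}
The cost $c$ is ${\rm C}^2$. The probabilities $\mu,\nu$ are centered and compactly supported, and $\nu$ is not carried by a hyperplane. For some $\theta\in(0,1)$, the image of $\mu$ by $x\mapsto x/\theta$ is dominated by $\nu$ in convex order.
\end{Assumption}

The last condition follows from the usual hypothesis of \cite{CMS,BLS} that $(\mu,\nu)$ is irreducible and $\supp\mu$ is interior to $\conv\supp\nu$, see \cite[Remark 1]{BLS}. The set $\Xc:=\theta\conv\supp\nu$ contains $\supp\mu$ and is interior to $\conv\supp\nu$. We fix a compact set $\Yc\supset\supp\nu$ and a closed ball $B\supset\Yc+B_2$.

For $0<\eps\le1$, we are given approximate marginals $\mu_\eps\preceq\mu$ and $\nu_\eps\succeq\nu$, with $\Yc_\eps:=\supp\nu_\eps\subset\Yc$. They may be finitely supported, or equal to $\mu$ and $\nu$. The reference measure is $m_\eps:=\mu_\eps\otimes(e^{-\zeta_\eps}\nu_\eps)$, where $|\zeta_\eps|\le C$. The entropic problem is to maximize $\P[c]-\eps H(\P|m_\eps)$ over $\Mc(\mu_\eps,\nu_\eps)$. Its solution $\P_\eps$ does not depend on $\zeta_\eps$.

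\begin{Lemma}\label{lem:pot}
There are continuous maps $\varphi_\eps,h_\eps$ on $\Xc$ and a $C$-Lipschitz function $\psi_\eps$ on $B$, all bounded by $C$, such that $\P_\eps=p_\eps\,\mu_\eps\otimes\nu_\eps$ with
\begin{gather}
p_\eps(x,y):=\exp\Big(\frac{c(x,y)-\varphi_\eps(x)-\psi_\eps(y)-h_\eps(x)\cdot(y-x)}\eps\Big),\label{eq:gibbs}\\
\int p_\eps(x,y)\,\mu_\eps(dx)=1\quad\text{for all }y\in B.\label{eq:schr}
\end{gather}
\end{Lemma}

Existence for fixed data is known \cite{CMS,BLS}. As we need bounds that are uniform in $\eps$ and in the marginals, we include a proof in Subsection \ref{ss:pot}.

The potential associated with the reference measure $m_\eps$ is $\psi_\eps-\eps\zeta_\eps$. As in \cite{DM}, it defines the superhedging price
\[
\Ub_\eps:=\mu_\eps\big[\big(c(X,\cdot)-\psi_\eps+\eps\zeta_\eps\big)_\conc(X)\big]+\nu_\eps[\psi_\eps-\eps\zeta_\eps],
\]
where the envelope is taken over $\Yc_\eps$. On this set the potential is unique up to an affine function, which does not affect $\Ub_\eps$. Finally, we define the rescaled density
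\[
q_\eps:=\eps^{d/2}p_\eps.
\]

For the problem without entropy, we call \emph{slack} a function
\[
\Delta(x,y)=\varphi(x)+\psi(y)+h(x)\cdot(y-x)-c(x,y)\ge0\quad\text{on }\Xc\times B,
\]
where $\varphi,h$ are bounded and Borel, $\psi$ is continuous and semiconvex, and $\mu[\varphi]+\nu[\psi]=\Sb$. A slack vanishes $\P$-a.e.\ for every optimal $\P$. Slacks exist by Lemma \ref{lem:id} below.

\section{Convergence rates}\label{sec:rates}

\subsection{A bound for all discretizations}

\begin{Theorem}\label{thm:bound}
For all $0<\eps\le1$,
\[
0\le\Ub_\eps-\P_\eps[c]\le\eps\Big(\frac d2\ln\frac1\eps-H(\P_\eps|\mu_\eps\otimes\nu_\eps)+C\Big)\le\frac d2\,\eps\ln\frac1\eps+C\eps,
\]
where $C$ depends only on $c,\nu,\theta,B$ and the bound on $\zeta_\eps$.
\end{Theorem}

The proof is in Subsection \ref{ss:max}. The marginals need not have densities, and there is no condition on the mesh.

\subsection{Entropy error}

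To identify the limit, we need the discretization to be fine enough.

\begin{Assumption}\label{ass:grid}
{\rm(i)} $\nu$ has a bounded density $g$, which is positive a.e.\ on $\supp\nu$.

\noindent{\rm(ii)} $\mu_\eps$ is the image of $\mu$ by a Borel map $\xi_\eps:\Xc\to\Xc$ with $\sup_x|\xi_\eps(x)-x|=o(\eps)$.

\noindent{\rm(iii)} $\nu_\eps=\int\kappa_\eps(y,\cdot)\,\nu(dy)$, where the probability $\kappa_\eps(y,\cdot)$ has mean $y$ and is carried by $B_{\delta_\eps}(y)$, with $\delta_\eps=o(\sqrt\eps)$.

\noindent{\rm(iv)} For some Borel $\zeta$ and $\nu$-a.e.\ $y$, we have $\zeta_\eps(y')\to\zeta(y)$ as $\eps\to0$ and $\Yc_\eps\ni y'\to y$.
\end{Assumption}

Conditions (ii)--(iv) are trivial if $\mu_\eps=\mu$, $\nu_\eps=\nu$ and $\zeta_\eps=0$. They also cover the usual discretization that preserves the convex order \cite{JP}. There, $\xi_\eps$ sends each cell of a grid to its $\mu$-barycenter, and $\kappa_\eps$ spreads $y$ over the vertices of its cell in a second grid with multilinear weights. If $\supp\nu$ is a box made of cells, on which $g$ is continuous and positive, the normalized counting measure on the second grid is an admissible reference, with $\zeta=\ln g$.

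Our only hypothesis on the entropic solutions is the uniform integrability of $\ln^-q_\eps$:
\begin{equation}\label{eq:U}\tag{U}
\lim_{k\to\infty}\limsup_{\eps\to0}\P_\eps\big[(-\ln q_\eps-k)^+\big]=0.
\end{equation}

\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass:grid} and \eqref{eq:U} hold, and let $\eps\to0$.

\noindent{\rm(i)} $\P_\eps$ converges weakly to an optimal coupling $\P^*$. For $\mu$-a.e.\ $x$, the kernel $\P^*_x$ is carried by its set of atoms $S_x$. There is a positive definite matrix field $A$ such that $D^2\psi(y)-\partial_y^2c(x,y)=A(x,y)$, $\P^*$-a.e., for every uniform cluster point $\psi$ of $(\psi_\eps)$.

\noindent{\rm(ii)} For $y\in S_x$, let $q(x,y):=\P_x^*[\{y\}]\sqrt{\det(A(x,y)/2\pi)}\,/g(y)$. Then, in $\mu$-probability,
\[
\sup_{y'\in\Yc_\eps}\Big|\,q_\eps(\xi_\eps(x),y')-\sup_{y\in S_x}q(x,y)\,e^{-\frac1{2\eps}(y'-y)^tA(x,y)(y'-y)}\Big|\longrightarrow0.
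\]
{\rm(iii)} Let $F_x:=\ln q(x,\cdot)+\zeta$ on $S_x$, and
\[
\Theta:=\int\Big((F_x)_\conc(x)-\P_x^*[F_x]\Big)\mu(dx).
\]
Then $0\le\Theta<\infty$, $\ \P_\eps[c]=\Sb-\frac d2\eps+o(\eps)$, and $\Ub_\eps=\Sb+\Theta\eps+o(\eps)$. In particular,
\[
\lim_{\eps\to0}\frac{\Ub_\eps-\P_\eps[c]}\eps=\frac d2+\Theta.
\]
{\rm(iv)} $\Theta=0$ if and only if $F_x$ is the restriction of an affine function for $\mu$-a.e.\ $x$. This is the case when the sets $S_x$ are affinely independent.
\end{Theorem}

The proof is in Subsection \ref{ss:main}.

\begin{Remark}\label{rem:compare}
Condition \eqref{eq:U} says that the kernels of $\P_\eps$ occupy a volume of order at most $\eps^{d/2}$. It says nothing on the number, position or shape of their peaks. Some condition is needed, since $\P_\eps[c]=\Sb$ when $c=0$. On the other hand, \cite[Theorem 5.5]{DM} allows more general families $(\mu_\eps,\nu_\eps,m_\eps)$ and constants that degenerate slowly with $\eps$. Hence neither statement formally contains the other. In particular, we do not treat marginals with the same support, such as those of Figure 1 in \cite{DM}.
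\end{Remark}

\subsection{Conditions on the cost and the marginals}

Given a slack $\Delta$, let $\Gamma_t(x):=\{y\in\Yc:\Delta(x,y)\le t\}$. For $t>0$, let $N_t(x)$ be the least positive number of balls of radius $\sqrt t$ that cover $\Gamma_t(x)$.

\begin{Theorem}\label{thm:criteria}
Under Assumption \ref{ass:grid}, condition \eqref{eq:U} holds in each of the following cases.

\noindent{\rm(a)} For some slack and some $\beta>1$, we have $\sup_{0<t\le1}\mu[(\ln N_t)^\beta]<\infty$.

\noindent{\rm(b)} $d=1$, $c$ is ${\rm C}^3$, and $\partial_{xyy}c$ does not vanish on $B\times B$. The measure $\mu$ has a bounded density $f$. There is a finite set $Z$ such that, on each component of $\R\setminus Z$, either $f>g$ a.e., or $f<g$ a.e., or $f=0$ a.e.

\noindent{\rm(c)} $\mu$ has a bounded density, and no point of $\supp\mu$ is a convex combination of $d$ points of $\supp\nu$. Furthermore, let $x\in\supp\mu$ lie in a simplex $\sigma$ with vertices $y_0,\dots,y_d\in\supp\nu$, and let $v_{x,\sigma}:\R^d\to\R^d$ be $\nabla_xc(x,\cdot)$ minus its affine interpolation at these vertices. Then $\nabla v_{x,\sigma}$ is invertible at every zero of $v_{x,\sigma}$ in $\Yc$.

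Moreover, $\Theta=0$ in case {\rm(b)}. The same holds in case {\rm(c)} if the vertices of $\sigma$ are always the only zeros of $v_{x,\sigma}$ in $\supp\nu$.
\end{Theorem}

The proof is in Subsection \ref{ss:criteria}.

\begin{Remark}
Case (b) is the setting of the left and right curtain couplings \cite{BJ,HT}. The supports may overlap, and part of the mass may stay in place.

Case (c) occurs in every dimension. Take $c=\sum_kx_ky_k^2$ and $d+1$ affinely independent points of $\{-1,1\}^d$. For this simplex, $v_{x,\sigma}(y)=(y_k^2-1)_k$. Let $\Yc$ consist of small neighborhoods of the vertices, with equal $\nu$-masses, and let $\mu$ have a bounded density, a small support, and the same mean as $\nu$. By continuity and local inversion, (c) holds with $\Theta=0$, for $c$ and for every ${\rm C}^2$-close cost. After centering, Assumption \ref{ass:order} holds with $\theta=\frac12$. Indeed, if $\Sigma$ is the covariance of $\nu$, the kernel $(1+2y\cdot\Sigma^{-1}x)\nu(dy)$ has mean $2x$ and sends $\mu$ to $\nu$.
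\end{Remark}

\section{Proofs of the results}\label{sec:proofs}

\subsection{Entropic potentials}\label{ss:pot}

\pf{ of Lemma \ref{lem:pot}} We write $\|c\|:=\sup_{B\times B}|c|$.

\step1 We construct $\Q\in\Mc(\mu_\eps,\nu_\eps)$ with $\Q\ge\frac{1-\theta}2\mu_\eps\otimes\nu_\eps$ and $H(\Q|\mu_\eps\otimes\nu_\eps)\le C$. We use a block approximation and a linear tilt, as in \cite{CPT} and \cite{MW} respectively.

By Strassen's theorem \cite{Str}, there is a coupling of $\mu_\eps$ and $\nu_\eps$ with $\E[Y|X]=X/\theta$. Split $B$ into $n$ cells of diameter at most $\eta$, and draw $Y'$ from $\nu_\eps$ conditioned on the cell of $Y$. The law $\Q'$ of $(X,Y')$ couples $\mu_\eps$ and $\nu_\eps$, and has entropy at most $\ln n$. The map $w(X):=X-\theta\E[Y'|X]$ is centered and bounded by $\eta$. Let $\Sigma$ be the covariance of $\nu_\eps$, which dominates that of $\nu$, and set
\[
\Q:=\theta\Q'+\big(1-\theta+y\cdot\Sigma^{-1}w(x)\big)\,\mu_\eps\otimes\nu_\eps.
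\]
We choose $\eta$, independently of $\eps$, so that $|y\cdot\Sigma^{-1}w(x)|\le\frac{1-\theta}2$. Then $\Q$ has the required properties.

\step2 Let $\psi$ be continuous on $B$. For $x\in\Xc$, there is a unique affine function $\ell_x$ such that $e^{(c(x,\cdot)+\ell_x-\psi)/\eps}\nu_\eps$ is a probability with mean $x$. It is given by the strictly convex and coercive problem
\begin{equation}\label{eq:ell}
-\ell_x(x)=\min_{h\in\R^d}\ \eps\ln\int e^{(c(x,y)-\psi(y)-h\cdot(y-x))/\eps}\,\nu_\eps(dy),
\end{equation}
and it is continuous in $(x,\psi)$. Define
\[
W(\psi):=\nu_\eps[\psi]-\int\ell_x(x)\,\mu_\eps(dx),\qquad T\psi:=\eps\ln\int e^{(c(x,\cdot)+\ell_x)/\eps}\mu_\eps(dx).
\]
Take $h=-\nabla\ell_x$ in \eqref{eq:ell} written for $T\psi$, and observe that $\nu_\eps[e^{(T\psi-\psi)/\eps}]=1$. Two applications of Jensen's inequality give
\begin{equation}\label{eq:lyap}
W(T\psi)\le\nu_\eps[T\psi]-\int\ell_x(x)\,\mu_\eps(dx)\le W(\psi).
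\end{equation}
Equality forces $T\psi=\psi$ on $\Yc_\eps$. Let $\hat T\psi:=T\psi-\int\ell_x\,\mu_\eps(dx)$. As $W$ is invariant under the addition of affine functions, $W(\hat T\psi)=W(T\psi)$.

\step3 Suppose that $W(\psi)\le\|c\|$, and let $D:=T\psi(y)-\ell_x(y)-c(x,y)$. Since $\mu_\eps\otimes\nu_\eps[e^{-D/\eps}]=1$, the entropy inequality gives $\Q[D^-]\le C\eps$. By \eqref{eq:lyap}, $\Q[D]\le2\|c\|$. Hence $\mu_\eps\otimes\nu_\eps[D^+]\le C$. Together with Jensen's inequality, this shows that $\psi':=\hat T\psi$ satisfies
\begin{equation}\label{eq:apriori}
\psi'\ge-\|c\|\quad\text{and}\quad\nu_\eps[\psi']\le C.
\end{equation}
Now let $\psi'$ be any continuous function satisfying \eqref{eq:apriori}, with associated affine maps $\ell'_x$. From $t^+\le e^t$ and the convex order, $\nu[(\ell_x')^+]\le\nu_\eps[(\ell'_x)^+]\le C$. As a relative entropy is non-negative, $\ell'_x(x)\ge-2\|c\|$. Moreover, $\nu[(e\cdot(Y-x))^+]$ is bounded away from $0$ for $x\in\Xc$ and $|e|=1$. Therefore $|\nabla\ell_x'|\le C$, and then $|\ell'_x(x)|\le C$. So $T\psi'$ and $\hat T\psi'$ are bounded by $C$ and $C$-Lipschitz.

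\step4 As $W(0)\le\|c\|$, the sequence $(\hat T^n0)_n$ is relatively compact, and $W$ decreases along it. A cluster point $\psi$ satisfies \eqref{eq:apriori} and $W(T\psi)=W(\psi)$. Thus $T\psi=\psi$ on $\Yc_\eps$. We set $\psi_\eps:=T\psi$, $\varphi_\eps(x):=-\ell_x(x)$ and $h_\eps(x):=-\nabla\ell_x$. Then \eqref{eq:schr} holds, and $\P_\eps:=p_\eps\,\mu_\eps\otimes\nu_\eps$ belongs to $\Mc(\mu_\eps,\nu_\eps)$. The objective at any other $\P\in\Mc(\mu_\eps,\nu_\eps)$ is smaller by $\eps H(\P|\P_\eps)$.
\ep

Adding a multiple of $|y|^2$ to the cost and to the $y$-potentials changes neither $p_\eps$, nor the slacks, nor the gap. Under Assumption \ref{ass:grid}, it changes $\Sb-\P_\eps[c]$ by $O(\delta_\eps^2)=o(\eps)$. In the rest of this section we may therefore assume that $\partial_y^2c\ge I_d$ on $B\times B$. By \eqref{eq:schr} and H\"older's inequality, $\psi_\eps$ is then strictly convex.

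\subsection{The maximal inequality}\label{ss:max}

The proof of the next lemma adapts Alexandrov's estimate on the sections of a convex function, see \cite{Gut}. The bound \eqref{eq:Lambda} is analogous to the $\frac d2\ln n$ bound on maximized likelihoods in Rissanen \cite{Ris}.

\begin{Lemma}\label{lem:max}
There is $M_\eps:\Xc\to\R_+$ with $\mu_\eps[M_\eps]\le C$ such that, for all $x\in\Xc$ and $y_0\in B$,
\begin{equation}\label{eq:max}
q_\eps(x,y_0)^2\le CM_\eps(x)\int_Bp_\eps(x,y)\,e^{-|y-y_0|^2/2\eps}\,dy.
\end{equation}
Consequently, with $K$ ranging over the cubes of the grid $\sqrt\eps\,\mathbb Z^d$ that meet $B$,
\begin{equation}\label{eq:Lambda}
\mu_\eps[\Lambda_\eps]\le C,\quad\text{where}\quad\Lambda_\eps(x):=\Big(\sum_K\sup_{K\cap B}q_\eps(x,\cdot)^2\Big)^{1/2}\ge\sup_Bq_\eps(x,\cdot).
\end{equation}
\end{Lemma}

\pf{} For $s\in\R^d$, let $y(s)$ be the maximizer of $s\cdot y-\psi_\eps(y)$ over $B$. For a constant $C_0$ to be chosen, set $M_\eps(x):=\int_{|s|\le C_0}p_\eps(x,y(s))\,ds$. By \eqref{eq:schr}, $\mu_\eps[M_\eps]=|B_{C_0}|$.

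Fix $x$ and $y_0$. The function $\psi_\eps+\eps\ln p_\eps(x,\cdot)$ has Hessian $\partial_y^2c\ge I_d$. Let $\ell$ be its tangent at $y_0$, whose slope $s_0$ is bounded by $C$. Then $G:=\psi_\eps-\ell$ is convex and $C$-Lipschitz, and
\[
e^{-G(y)/\eps}\le p_\eps(x,y)\,e^{-|y-y_0|^2/2\eps}\quad\text{on }B,\quad\text{with equality at }y_0.
\]
Let $y_1$ minimize $G$ on $B$, and let $V:=\{y\in B:G(y)\le G(y_1)+\eps\}$. On $V$ we have $e^{-G/\eps}\ge p_\eps(x,y_0)/e$. Hence the integral in \eqref{eq:max} is at least $|V|\,p_\eps(x,y_0)/e$.

Let $V^*$ be the polar of $V-V$, and let $s\in s_0+\frac\eps2V^*$. We claim that $y(s)\in V$. Otherwise, the segment from $y_1$ to $y(s)$ contains a point $y\in V$ with $G(y)=G(y_1)+\eps$. The convex function $y'\mapsto G(y')-(s-s_0)\cdot y'$ is then strictly larger at $y$ than at $y_1$. It is minimal at $y(s)$, which contradicts convexity.

The set $V$ contains a ball of radius $\eps/C$. So all these $s$ satisfy $|s|\le C_0$ for a suitable $C_0$, and
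\[
M_\eps(x)\ge(\eps/2)^d\,|V^*|\,p_\eps(x,y_0)/e.
\]
The product $|V||V^*|$ is invariant under affine bijections. By John's theorem we may compute it when $B_1\subset V\subset B_d$, which shows that it is at least $|B_1||B_{1/2d}|$. Multiplying the two lower bounds gives \eqref{eq:max}.

Summing over the cubes, we get $\Lambda_\eps^2\le CM_\eps\int_Bp_\eps\,dy$. Then \eqref{eq:Lambda} follows from \eqref{eq:schr} and the Cauchy--Schwarz inequality.
\ep

\pf{ of Theorem \ref{thm:bound}} Let $\Phi_\eps(x):=(\ln q_\eps(x,\cdot)+\zeta_\eps)_\conc(x)$, with the envelope taken over $\Yc_\eps$. The functions $c(x,\cdot)-\psi_\eps$ and $\eps\ln q_\eps(x,\cdot)$ differ by an affine function. By the martingale property,
\begin{equation}\label{eq:gap}
\frac{\Ub_\eps-\P_\eps[c]}\eps=\mu_\eps[\Phi_\eps]-\P_\eps[\ln q_\eps]-\nu_\eps[\zeta_\eps]\ge0.
\end{equation}
We have $\P_\eps[\ln q_\eps]=H(\P_\eps|\mu_\eps\otimes\nu_\eps)-\frac d2\ln\frac1\eps$ and $\Phi_\eps\le\ln\Lambda_\eps+C$. We conclude by \eqref{eq:Lambda}.
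\ep

\subsection{Entropy error}\label{ss:main}

From now on Assumption \ref{ass:grid} holds and $\eps$ is small. We compose $p_\eps,q_\eps,M_\eps,\Lambda_\eps$ and $\Phi_\eps$ with $\xi_\eps$ in the variable $x$, without changing notation. Then \eqref{eq:schr} and Lemma \ref{lem:max} hold with $\mu$ in place of $\mu_\eps$. In \eqref{eq:U} and in the right-hand side of \eqref{eq:gap}, $\mu_\eps$ and $\P_\eps$ are replaced by $\mu$ and
\[
\bar\P_\eps:=p_\eps\,\mu\otimes\nu_\eps .
\]
The families $\P_\eps$ and $\bar\P_\eps$ have the same weak cluster points, which lie in $\Mc(\mu,\nu)$. We set
\[
R_\eps:=\frac{\Sb-\P_\eps[c]}\eps,\qquad E_\eps:=\bar\P_\eps[\ln q_\eps],\qquad L_\eps:=R_\eps+E_\eps.
\]

\begin{Lemma}\label{lem:id}
Every uniform cluster point $\psi$ of $(\psi_\eps)$ is the $y$-potential of a slack. For every slack $\Delta$ and every optimal $\P\in\Mc(\mu,\nu)$,
\begin{equation}\label{eq:id}
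\bar\P_\eps[\Delta/\eps]=R_\eps+o(1)\quad\text{and}\quad\P[\ln q_\eps]=L_\eps+o(1).
\end{equation}
In particular, $R_\eps\ge-o(1)$ and $L_\eps\le C$.
\end{Lemma}

\pf{} Let $f$ be convex and bounded on $B$. The function $z\mapsto f(y+z)-f(y)-\nabla f(y)\cdot z$ is convex and non-negative. On $B_{\delta_\eps}$ it is therefore at most $\sum_{v\in\{\pm\delta_\eps\}^d}(f(y+v)-f(y))$, which is non-negative. As in \cite{CPT}, we integrate in $y$. Bounding $g$ by a smooth function supported in $\Yc+B_1$ and moving the differences onto this function, we get
\[
0\le\nu_\eps[f]-\nu[f]\le C\delta_\eps^2\sup_B|f|.
\]
Hence $(\nu_\eps-\nu)[\psi_\eps]=o(\eps)$, and the same holds for the $y$-potential of a slack. By Assumption \ref{ass:grid}(ii) and the boundedness of $h$ and $h_\eps$,
\begin{align*}
\bar\P_\eps[\Delta]&=\Sb-\P_\eps[c]+o(\eps),\\
\eps\,\P[\ln p_\eps]&=\Sb-\mu_\eps[\varphi_\eps]-\nu_\eps[\psi_\eps]+o(\eps),\\
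0\le\eps\,\bar\P_\eps[\ln p_\eps]&=\P_\eps[c]-\mu_\eps[\varphi_\eps]-\nu_\eps[\psi_\eps].
\end{align*}
This proves \eqref{eq:id}. The bound on $L_\eps$ then follows from \eqref{eq:Lambda}.

Now let $\psi_\eps\to\psi$ along a sequence. Let $\varphi(x)$ and $h(x)$ be the value and the supergradient of least norm at $x$ of $(c(x,\cdot)-\psi)_\conc$, the envelope being taken over $B$. They are bounded on $\Xc$, and the corresponding $\Delta$ is non-negative. By \eqref{eq:gibbs},
\[
\varphi(x)\le\varphi_\eps(\xi_\eps(x))+\eps\ln\big(\eps^{-d/2}\Lambda_\eps(x)\big)+o(1),
\]
uniformly in $x$. Thus $\mu[\varphi]+\nu[\psi]\le\limsup\P_\eps[c]\le\Sb$. The converse inequality is weak duality.
\ep

Let $\P$ be an optimal coupling with purely atomic kernels, and let $A$ be a field of non-negative symmetric matrices. We define
\[
q^{\P,A}(x,y):=\frac{\P_x[\{y\}]}{g(y)}\sqrt{\det\big(A(x,y)/2\pi\big)},\qquad J(\P,A):=\P\big[\ln q^{\P,A}\big].
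\]
If $\Delta$ is a slack, then $A=\partial_y^2\Delta$ exists and is non-negative $\P$-a.e. It is $\P$-integrable because $g$ is bounded. As $\ln^-g$ is $\nu$-integrable, $\ln^+q^{\P,A+I_d}$ is $\P$-integrable. In particular, $J(\P,A)\in[-\infty,\infty)$ is well defined.

The next lemma tests $p_\eps$ against Gaussian perturbations of $\P$. Such perturbations serve as recovery sequences in classical transport \cite{Pal,NPPT}. Here their marginals do not need to be corrected.

\begin{Lemma}\label{lem:upper}
Along a sequence $\eps\to0$, let $\psi_\eps\to\psi$ uniformly and $L_\eps\to L\in\R$. Let $A:=D^2\psi-\partial_y^2c$, and let $\P$ be any optimal coupling. Then the kernels of $\P$ are purely atomic, $A$ is positive definite $\P$-a.e., and $L\le J(\P,A)$. If $L=J(\P,A)$, then along a subsequence and for $\P$-a.e.\ $(x,y)$,
\begin{equation}\label{eq:profile}
q_\eps(x,y+\sqrt\eps z)\longrightarrow q^{\P,A}(x,y)\,e^{-z^tA(x,y)z/2}\quad\text{locally uniformly in }z.
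\end{equation}
\end{Lemma}

\pf{}
\step1 Let $\P^c_x$ be the non-atomic part of $\P_x$. Then $\P_x^c[q_\eps^2]\le\Lambda_\eps(x)^2\max_K\P_x^c[K]$, which tends to $0$ in $\mu$-probability by \eqref{eq:Lambda}. So $q_\eps\to0$ in measure for $\mu(dx)\P^c_x(dy)$. On the other hand, $\P[\ln^+q_\eps]\le C$ and $\P[\ln q_\eps]\to L$, so that $\P[\ln^-q_\eps]$ is bounded. Hence $\P_x^c=0$ for $\mu$-a.e.\ $x$.

\step2 Let $a\in[0,1]$ be such that $A_a:=A+aI_d$ is positive definite $\P$-a.e., and let $q^a:=q^{\P,A_a}$. Draw $(x,y)$ from $\P$, and then $z$ from the centered Gaussian law with covariance $A_a(x,y)^{-1}$. On the event $\sqrt\eps|z|\le1$, whose probability tends to $1$, define
\[
r_\eps^\pm:=\frac{q_\eps(x,y\pm\sqrt\eps z)}{q^a(x,y)\,e^{-z^tA_az/2}},\qquad D_\eps:=\frac{\psi_\eps(y+\sqrt\eps z)+\psi_\eps(y-\sqrt\eps z)-2\psi_\eps(y)}\eps\ge0.
\]
Outside this event, set these variables to $0$. By \eqref{eq:gibbs}, almost surely,
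\begin{equation}\label{eq:decomp}
\ln q_\eps(x,y)=\ln q^a(x,y)+\tfrac12\ln(r_\eps^+r_\eps^-)+\tfrac12\big(D_\eps-z^tD^2\psi(y)z-a|z|^2\big)+o(1).
\end{equation}
Along a subsequence, $(x,y,z,r_\eps^+,r_\eps^-,D_\eps)$ converges in law to some $(x,y,z,r^+,r^-,D)$, where the last three variables take values in $[0,\infty]$. The convergence is stable. By symmetry, $r^+$ and $r^-$ have the same law.

\step3 We show that $\E[r^+]\le1$. Fix $k$. Let $\rho(x)$ be half the least distance between two atoms of $\P_x$ with masses at least $1/k$, truncated at $1$. Set
\[
\chi_\eps:=\1_{\{\P_x[\{y\}]\ge1/k\}}\,\1_{\{\sqrt\eps|z|<\rho(x)\}}\,\frac{g(y+\sqrt\eps z)}{g(y)}.
\]
The open balls of radius $\rho(x)$ around these atoms are disjoint. The change of variable $y'=y+\sqrt\eps z$ and \eqref{eq:schr} therefore give $\E[r_\eps^+\chi_\eps]\le\mu\otimes\nu[p_\eps]=1$. By Lebesgue's differentiation theorem, $\chi_\eps\to\1_{\{\P_x[\{y\}]\ge1/k\}}$ in probability. We apply Fatou's lemma and let $k\to\infty$.

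\step4 We show that $\E[D\,|\,x,y,z]\le z^tD^2\psi(y)z$. Let $y$ range over the interior of $\Yc+B_1$. Moving the second difference onto a test function, we see that $D_\eps\,dy\,dz$ converges in the sense of distributions to the second derivative of $\psi$ in the direction $z$. This is a non-negative measure, whose absolutely continuous part has density $z^tD^2\psi(y)z$. Hence, for each $k$, every weak-$*$ cluster point of $D_\eps\wedge k$ in $\mathbb L^\infty(dy\,dz)$ is at most $z^tD^2\psi(y)z$ a.e. The law of $(y,z)$ is absolutely continuous. So for every bounded Borel $\chi(x,y,z)\ge0$,
\[
\E[\chi\,(D\wedge k)]=\lim\E[\chi\,(D_\eps\wedge k)]\le\E[\chi\,z^tD^2\psi(y)z].
\]
The claim follows as $k\to\infty$.

\step5 By Steps 3 and 4, $r^\pm$ and $D$ are finite. So \eqref{eq:decomp} passes to the limit in law in $[-\infty,\infty)$. The variables $\ln^+q_\eps(x,y)$ are uniformly integrable by \eqref{eq:Lambda}. Using \eqref{eq:id} and Fatou's lemma, and conditioning the limit on $(x,y,z)$, we get
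\begin{equation}\label{eq:defect}
L\le J(\P,A_a)+\E[\ln r^+]\le J(\P,A_a).
\end{equation}
As $a\downarrow0$, monotone convergence gives $L\le J(\P,A)$. Since $L$ is finite, $A$ is positive definite $\P$-a.e., and Steps 2 to 4 apply with $a=0$.

If $L=J(\P,A)$, then \eqref{eq:defect} with $a=0$ gives $\E[\ln r^+]\ge0$. Together with $\E[r^+]\le1$, this forces $r^+=1$. Along a further subsequence, \eqref{eq:profile} thus holds for $\P$-a.e.\ $(x,y)$ and a.e.\ $z$. The functions $z\mapsto\ln q_\eps(x,y+\sqrt\eps z)-C|z|^2$ are concave, so the convergence is locally uniform.
\ep

\begin{Lemma}\label{lem:lower}
Assume \eqref{eq:U}. Along a sequence $\eps\to0$, let $(\bar\P_\eps,R_\eps,E_\eps)\to(\P,R,E)$, where $R,E$ are finite and $\P$ is optimal with purely atomic kernels. Let $\Delta$ be a slack such that $A:=\partial_y^2\Delta$ is positive definite $\P$-a.e. Then
\[
\tau R+E\ge J(\P,A)+\tfrac d2\ln\tau\quad\text{for all }\tau>0.
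\]
\end{Lemma}

\pf{} We may assume that $J(\P,A)$ is finite. Write $q^\tau:=q^{\P,\tau A}$. For $k\ge2$, let $G_k$ be the set of pairs $(x,y)$ with the following properties: $y\in\supp\nu$ is an atom of $\P_x$ and a Lebesgue point of $g$; $\Delta(x,\cdot)$ vanishes at $y$ and has a second order expansion there; $|\ln q^\tau(x,y)|\le k$; and
\[
\Delta(x,y')\ge|y'-y|^2/k\quad\text{for }|y'-y|\le2/k.
\]
The sets $G_k$ increase to a set of full $\P$-measure. For fixed $x$, the balls $B_{1/k}(y)$ with $(x,y)\in G_k$ are disjoint, and there are at most $Ck^d$ of them. Let $O_k$ be the union of the sets $\{x\}\times B_{1/k}(y)$. Let $\chi$ be equal to $\ln q^\tau(x,y)$ on each of these sets, and to $0$ elsewhere. As $y$ is the only zero of $\Delta(x,\cdot)$ in $B_{2/k}(y)$, stable convergence gives
\[
\bar\P_\eps[O_k]\to\P[G_k]\quad\text{and}\quad\bar\P_\eps[\chi]\to\P[\1_{G_k}\ln q^\tau].
\]
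Let $(x,y)\in G_k$. We have $\nu_\eps[B_s(y)]\le C(s+\delta_\eps)^d$, and the image of $\eps^{-d/2}\nu_\eps$ by $y'\mapsto(y'-y)/\sqrt\eps$ converges vaguely to $g(y)\,dz$. By Laplace's method,
\[
\eps^{-d/2}q^\tau(x,y)\int_{B_{1/k}(y)}e^{-\tau\Delta(x,\cdot)/\eps}\,d\nu_\eps\longrightarrow\P_x[\{y\}],
\]
and the left-hand side is bounded uniformly in $\eps$ and $(x,y)\in G_k$. We apply the inequality $p\ln(p/p')\ge p-p'$ with $p=p_\eps$ and $p'=\eps^{-d/2}e^{\chi-\tau\Delta/\eps}$, and integrate over $O_k$ against $\mu\otimes\nu_\eps$. This yields
\[
\liminf\bar\P_\eps\big[\1_{O_k}(\ln q_\eps+\tau\Delta/\eps)\big]\ge\P[\1_{G_k}\ln q^\tau].
\]
On the complement we use $\Delta\ge0$ and, for $j>0$,
\[
\bar\P_\eps[\1_{O_k^c}\ln q_\eps]\ge-j\,\bar\P_\eps[O_k^c]-\bar\P_\eps[(-\ln q_\eps-j)^+].
\]
We let $\eps\to0$, then $k\to\infty$, then $j\to\infty$. By \eqref{eq:id} and \eqref{eq:U}, we get $\tau R+E\ge\P[\ln q^\tau]$, which is the claim.
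\ep

\pf{ of Theorem \ref{thm:main}}
\step1 We identify the limits of $R_\eps$ and $E_\eps$. By \eqref{eq:U}, $E_\eps\ge-C$. With Lemma \ref{lem:id}, this shows that $R_\eps$ and $E_\eps$ are bounded. Every sequence $\eps\to0$ thus has a subsequence along which $(\bar\P_\eps,\psi_\eps,R_\eps,E_\eps)$ converges, and the limit coupling is optimal. Take two such limits $(\P,\psi,R,E)$ and $(\P',\psi',R',E')$. Denote the associated slacks by $\Delta,\Delta'$ and their Hessians in $y$ by $A,A'$. Let $L:=R+E$ and $L':=R'+E'$.

Apply Lemma \ref{lem:upper} along the second sequence to the coupling $\P$, and Lemma \ref{lem:lower} along the first sequence to the slack $\Delta'$. We get
\[
L'\le J(\P,A')\le L.
\]
By symmetry, $L=L'$. As the two sequences may also be chosen equal,
\[
L=J(\P,A)=J(\P,A')=J(\P',A').
\]
Lemma \ref{lem:lower} now reads $(\tau-1)R\ge\frac d2\ln\tau$ for all $\tau>0$. Hence $R=\frac d2$. Applied to the slack $\frac12(\Delta+\Delta')$, it gives $J(\P,\frac12(A+A'))\le L$. By the strict concavity of $\ln\det$, we have $A=A'$, $\P$-a.e.

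\step2 By the equality case of Lemma \ref{lem:upper}, \eqref{eq:profile} holds for both $\P$ and $\P'$ along a subsequence of the second sequence. The measure $\tilde\P_\eps:=p_\eps\,\mu\otimes\nu$ is a probability by \eqref{eq:schr}. Let $\chi\ge0$ be bounded and continuous. Rescaling around each atom and using Fatou's lemma, we get $\liminf\tilde\P_\eps[\chi]\ge\P[\chi]$. So $\tilde\P_\eps\to\P$, and likewise $\tilde\P_\eps\to\P'$. Therefore $\P=\P'=:\P^*$. We have proved (i), and
\begin{equation}\label{eq:RE}
R_\eps\to\tfrac d2,\qquad E_\eps\to\P^*[\ln q]-\tfrac d2.
\end{equation}
It remains to prove (ii) and (iii) along a subsequence of any given sequence. So we may assume \eqref{eq:profile} with $\P=\P^*$.

\step3 We prove (ii). By \eqref{eq:profile}, \eqref{eq:Lambda} and Fatou's lemma,
\[
\sum_{y\in S_x}q(x,y)^2\le\liminf\Lambda_\eps(x)^2<\infty\quad\text{for $\mu$-a.e.\ }x.
\]
So $S_x^k:=\{y\in S_x:q(x,y)\ge1/k\}$ is finite. Let $O_{\eps,k}:=\{(x,y):\dist(y,S_x^k)\ge k\sqrt\eps\}$. As in Step 2, Fatou's lemma gives $\lim_k\limsup_\eps\tilde\P_\eps[O_{\eps,k}]=0$. Define
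\[
s_{\eps,k}(x):=\sup\big\{q_\eps(x,y_0):y_0\in\Yc_\eps,\ \dist(y_0,S_x^k)>2k\sqrt\eps\big\},
\]
with $\sup\emptyset=0$. Fix $\eta>0$. For such a point $y_0$, we split the integral in \eqref{eq:max} into the part where $|y-y_0|\ge k\sqrt\eps$, the remaining part where $g\ge\eta$, and the remaining part where $g<\eta$. By \eqref{eq:schr} and the Cauchy--Schwarz inequality,
\[
\mu[s_{\eps,k}]^2\le C\Big(e^{-k^2/2}+\frac{\tilde\P_\eps[O_{\eps,k}]}\eta+\big|\{g<\eta\}\cap(\supp\nu+B_{\delta_\eps+k\sqrt\eps})\big|\Big).
\]
Let $\eps\to0$, then $k\to\infty$, then $\eta\to0$. By Assumption \ref{ass:grid}(i), $\lim_k\limsup_\eps\mu[s_{\eps,k}]=0$.

Denote by $\hat q_\eps(x,y')$ the supremum over $S_x$ in (ii). Within distance $2k\sqrt\eps$ of $S_x^k$, the difference $q_\eps-\hat q_\eps$ tends to $0$ uniformly. This follows from \eqref{eq:profile} and the finiteness of all the sets $S_x^j$. Elsewhere on $\Yc_\eps$, we have $q_\eps\le s_{\eps,k}$ and
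\[
\hat q_\eps\le\frac1k+\sup_{y\in S_x}q(x,y)\,e^{-2k^2\lambda_{\min}(A(x,y))},
\]
which tends to $0$ as $k\to\infty$. This proves (ii). Passing to a subsequence, we assume that the convergence in (ii) holds $\mu$-a.e.

\step4 We show that $\Phi_\eps(x)\to(F_x)_\conc(x)$ for $\mu$-a.e.\ $x$. Set $F_x:=-\infty$ outside $S_x$, and $F_x^\eps:=\ln q_\eps(x,\cdot)+\zeta_\eps$ on $\Yc_\eps$. With our convention, $\Phi_\eps(x)=(F^\eps_x)_\conc(\xi_\eps(x))$. By (ii) and Assumption \ref{ass:grid}(iv), the functions $F_x^\eps$ are bounded above uniformly in $\eps$, and
\[
\limsup F_x^\eps(y_\eps)\le F_x(y)\quad\text{whenever }\Yc_\eps\ni y_\eps\to y.
\]
Take almost optimal convex combinations of $d+2$ points, and extract convergent weights and points. This gives $\limsup\Phi_\eps(x)\le(F_x)_\conc(x)$.

Conversely, let $x=\sum_i\alpha_iy_i$ be a finite convex combination of points of $S_x$. For $\mu$-a.e.\ $x$, any such measure $\sum_i\alpha_i\kappa_\eps(y_i,\cdot)$ is carried by $\Yc_\eps$ and has mean $x$. By \eqref{eq:profile} and $\delta_\eps=o(\sqrt\eps)$, we get $\liminf(F^\eps_x)_\conc(x)\ge\sum_i\alpha_iF_x(y_i)$. The concave function $(F_x^\eps)_\conc$ is bounded by $C/\eps$ on $\conv\Yc_\eps\supset\conv\supp\nu$. So it is $C/\eps$-Lipschitz on $\Xc$, and its values at $x$ and at $\xi_\eps(x)$ differ by $o(1)$. The claim follows.

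\step5 We have $(\bar\P_\eps)_x[\ln q_\eps]-C\le\Phi_\eps(x)\le\ln\Lambda_\eps(x)+C$. By \eqref{eq:U} and \eqref{eq:Lambda}, the sequence $\Phi_\eps$ is uniformly integrable, so it converges in $\mathbb L^1(\mu)$. By dominated convergence, $\nu_\eps[\zeta_\eps]\to\nu[\zeta]$. Inserting these limits and \eqref{eq:RE} in \eqref{eq:gap} proves (iii).

Finally, $x$ lies in the relative interior of $\conv S_x$. So there is an affine function $\ell\ge F_x$ with $\ell(x)=(F_x)_\conc(x)$. The integrand of $\Theta$ equals $\P^*_x[\ell-F_x]$. If it vanishes, then $F_x=\ell$ on $S_x$. The converse is clear, and (iv) follows.
\ep

\subsection{Uniform integrability}\label{ss:criteria}

\pf{ of Theorem \ref{thm:criteria}, case (a)} For $a>0$, let $I_\eps(x):=\eps^{-d/2}\int e^{-a\Delta(x,\cdot)/\eps}d\nu_\eps$. For $t\ge\eps$ we have $\nu_\eps[\Gamma_t(x)]\le CN_t(x)\,t^{d/2}$. Splitting the integral at the levels $\Delta=2^j\eps$, we find
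\[
\ln I_\eps\le C_a+\sup_{j\ge0}\big(\ln N_{2^j\eps}-a2^{j-2}\big).
\]
As $N_t\le C$ for $t\ge1$, the moment bound gives
\[
\mu\big[(\ln I_\eps-C_a-k)^+\big]\le C\sum_{j\ge0}(k+a2^{j-2})^{1-\beta},
\]
which tends to $0$ as $k\to\infty$. Let $\Psi_\eps:=\ln q_\eps+a\Delta/\eps$. Then $\bar\P_\eps[e^{-\Psi_\eps}/I_\eps]=1$, and so $\bar\P_\eps[(-\Psi_\eps-\ln I_\eps-k)^+]\le e^{-k}$. Therefore
\[
\omega_a(k):=\sup_\eps\bar\P_\eps[(-\Psi_\eps-k)^+]\longrightarrow0\quad\text{as }k\to\infty.
\]
For $a=\frac12$, this and \eqref{eq:id} give $E_\eps+\frac12R_\eps\ge-C$. Since $E_\eps+R_\eps\le C$, we get $R_\eps\le C$. (A similar comparison is used in \cite{MS}.) For arbitrary $a$, we then have
\[
\limsup_{\eps\to0}\bar\P_\eps[(-\ln q_\eps-k)^+]\le\omega_a(k)+Ca.
\]
We let $k\to\infty$, and then $a\to0$.
\ep

We reduce the other two cases to (a) by Minty's change of variables, which was used for classical transport in \cite{MPW,CPT}.

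\begin{Lemma}\label{lem:minty}
Let $P$ be an invertible matrix, $C_1>0$, and $t,r\in(0,1]$. Let $\Gamma\subset B\times B$ be such that the difference $(u,w)$ of any two of its points satisfies
\[
u\cdot Pw\ge-\tfrac12|u||Pw|-C_1t/r.
\]
Then the sections $\{y:(x,y)\in\Gamma\}$ are covered by $n(x)$ balls of radius $\sqrt t$, where $n$ is Borel and $\int n\,dx\le Cr^{-d}$. The constant $C$ depends only on $P$, $C_1$ and $B$.
\end{Lemma}

\pf{} We have $|u+Pw|^2\ge\frac12(|u|^2+|Pw|^2)-2C_1t/r$. Cover the range of $x+Py$ by $Ct^{-d/2}$ cubes of side $\sqrt t$. The part of $\Gamma$ that is sent into one cube has diameter at most $C\sqrt{t/r}$. So $\Gamma$ is covered by $Cr^{-d}t^{-d/2}$ balls of $\R^{2d}$ with radius $\sqrt t$. Let $n(x)$ count those that meet $\{x\}\times\R^d$.
\ep

We fix a slack $\Delta$ and an optimal coupling $\P$. Below, we only consider points $x\in\supp\mu$ for which $\P_x$ has mean $x$ and is carried by $\Gamma_0(x)\cap\supp\nu$. They form a set of full $\mu$-measure. For two such points $x,x'$, the function
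\[
D:=\Delta(x,\cdot)-\Delta(x',\cdot)
\]
equals $c(x',\cdot)-c(x,\cdot)$ plus an affine function. It satisfies
\begin{equation}\label{eq:D}
D\le t\ \text{ on }\Gamma_t(x),\qquad D\ge-t\ \text{ on }\Gamma_t(x').
\end{equation}

\pf{ of Theorem \ref{thm:criteria}, case (b)} After a reflection, we may assume $\partial_{xyy}c\ge\gamma>0$.

\step1 If $x<x'$, then $D''\ge\gamma(x'-x)$. By \eqref{eq:D}, for $y_1,y_2\in\Gamma_t(x)$ and $y'\in\Gamma_t(x')$,
\begin{equation}\label{eq:three}
(x'-x)(y'-y_1)(y_2-y')\le4t/\gamma.
\end{equation}
For $t=0$, this is the left monotonicity of \cite{BJ}: no point of $\Gamma_0(x')$ lies strictly between two points of $\Gamma_0(x)$. In particular, a given pair of rationals separates three points of $\Gamma_0(x)$ for at most one $x$. So $\Gamma_0(x)$ has at most two points for $\mu$-a.e.\ $x$. Once \eqref{eq:U} is proved, this gives $\Theta=0$.

Let $y_-(x)\le x\le y_+(x)$ be the extreme points of $\supp\P_x$. We say that $x$ \emph{stays} if $\P_x=\delta_x$. Otherwise $y_-(x)<x<y_+(x)$, and we say that $x$ \emph{moves}. Let $\rho(x):=1\wedge\dist(x,Z)$.

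\step2 Let $x$ move, and let $y\in\supp\P_x$ with $y<x$. We claim that $f-g$ is neither a.e.\ positive nor a.e.\ negative on $(y,x)$.

Let $I:=(y,y_+(x))$. For $x'>x$, Step 1 gives $\P_{x'}[I]=0$. For $x'<x$, the interval $(y_-(x'),y_+(x'))$ contains neither $y$ nor $y_+(x)$. So $\P_{x'}[I]=0$ if $x'<y$, and $\P_{x'}$ is carried by the closure of $I$ if $y<x'<x$. As the marginals have no atoms, $\P$ transports $\mu|_{(y,x)}$ onto $\nu|_I$. The equality of masses excludes $f<g$. Jensen's inequality for $(x-\cdot)^+$ excludes $f>g$. The claim is proved.

In particular, $y_+(x)-y_-(x)\ge\rho(x)$ for $\mu$-a.e.\ moving $x$.

\step3 Let $r\in(0,1]$ and $m\in\frac r4\mathbb Z$. Consider the points $x$ with $y_-(x)\le m-\frac r4$ and $y_+(x)\ge m+\frac r4$. Let $x<x'$ be two of them, with $y\in\Gamma_t(x)$ and $y'\in\Gamma_t(x')$. If $y,y'\ge m$, we apply \eqref{eq:three} with $(y_1,y_2)=(y_-(x),y)$ and get $(x'-x)(y'-y)\ge-Ct/r$. If $y,y'\le m$, we apply it with $(y_1,y_2)=(y,y_+(x))$ and get $(x'-x)(y'-y)\le Ct/r$. We use Lemma \ref{lem:minty} with $P=\pm1$, and sum over the $C/r$ relevant values of $m$. This gives
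\[
\mu\big[N_t\1_{\{y_+-y_-\ge r\}}\big]\le Cr^{-2}.
\]
By Step 2 and a summation over dyadic $r$, the $\mu$-integral of $\rho^3N_t$ over the moving points is bounded uniformly in $t\le1$.

\step4 On the set of staying points, the moving points deliver the density $g-f\ge0$. This density is non-zero $\mu$-a.e. So $\mu$-a.e.\ staying $x$ belongs to $\supp\P_{x'}$ for some moving $x'$.

Suppose that $x'<x$. Step 1 forces $x=y_+(x')$. It also shows that, for $x''\in(x',x)$, the kernel $\P_{x''}$ does not charge $(y_-(x'),x)$, so that $x''$ moves and $y_+(x'')=x$. This kernel then has an atom at $x$. As $\nu$ has no atom, $\mu[(x',x)]=0$. This happens only for a $\mu$-null set of points $x$.

We may thus assume $x'>x$. Step 2, applied to $x'$ with $y=x$, gives $x'-x\ge\rho(x)$. Both $\Delta(x,\cdot)$ and $\Delta(x',\cdot)$ vanish at $x$. For a.e.\ $x$ they are differentiable there, and so $D(x)=D'(x)=0$. Hence
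\[
\Delta(x,y)\ge D(y)\ge\tfrac\gamma2\rho(x)(y-x)^2,
\]
and $N_t(x)\le C\rho(x)^{-1/2}$.

Altogether, $\sup_{t\le1}\mu[\rho^3N_t]<\infty$. As $Z$ is finite and $f$ is bounded, $(\ln\rho)^2$ is $\mu$-integrable. So (a) holds with $\beta=2$.
\ep

\pf{ of Theorem \ref{thm:criteria}, case (c)} The role of the zeros of $v_{x,\sigma}$ comes from the local structure theory of De March \cite{DMloc}. We need a quantitative version of it.

The pairs $(x,\sigma)$ in the statement form a compact set $\mathcal K$, on which $\sigma$ is a non-degenerate simplex. By Carath\'eodory's theorem, we may choose $\sigma(x)$ with vertices $y_i(x)\in\Gamma_0(x)$ such that $(x,\sigma(x))\in\mathcal K$. Fix $(\bar x,\bar\sigma,\bar y)\in\mathcal K\times\Yc$, and let $v:=v_{\bar x,\bar\sigma}$. For a neighborhood $O$ of this point, set
\[
\Gamma_t^O:=\{(x,y):y\in\Gamma_t(x),\ (x,\sigma(x),y)\in O\}.
\]
We write $\eta$ for quantities that tend to $0$ with the diameter of $O$.

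Take $(x,y),(x',y')\in\Gamma_t^O$, and let $u:=x'-x$. By Taylor's formula, there is an affine function $\ell$ with $\|D-u\cdot v-\ell\|\le\eta|u|$ in the norm of ${\rm C}^1(B)$. The map $v$ vanishes at the vertices $\bar y_i$ of $\bar\sigma$. So \eqref{eq:D} with $t=0$ gives $\ell(y_i(x))\le\eta|u|$ and $\ell(y_i(x'))\ge-\eta|u|$. Hence $|\ell(\bar y_i)|\le\eta(|u|+\|\ell\|)$ for all $i$. For small $O$, this implies $\|\ell\|\le\eta|u|$, and therefore
\begin{equation}\label{eq:lin}
\|D-u\cdot v\|\le\eta|u|.
\end{equation}

Suppose first that $v(\bar y)\ne0$. By \eqref{eq:D} and \eqref{eq:lin}, $|u\cdot v(\bar y)|\le t+\eta|u|$. For small $O$, the closure of the first projection of $\Gamma_t^O$ thus meets each line parallel to $v(\bar y)$ in a set of diameter at most $Ct$. So it has measure at most $Ct$.

Suppose now that $v(\bar y)=0$. Then $P:=\nabla v(\bar y)$ is invertible. From $D(y')-D(y)\ge-2t$ and \eqref{eq:lin},
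\[
u\cdot P(y'-y)\ge-\eta|u||y'-y|-2t.
\]
For small $O$, Lemma \ref{lem:minty} applies to $\Gamma_t^O$ with $r=1$.

We cover $\mathcal K\times\Yc$ by finitely many such neighborhoods. Outside a set of $\mu$-measure at most $Ct$, we obtain $N_t\le n_t$ with $\mu[n_t]\le C$. As $N_t\le Ct^{-d/2}$ everywhere, (a) holds with $\beta=2$.

Finally, we cover the set of points $(\bar x,\bar\sigma,\bar y)$ with $v(\bar y)\ne0$ by countably many neighborhoods of the first kind, and take $t=0$. This shows that $v_{x,\sigma(x)}$ vanishes on $\Gamma_0(x)$ for $\mu$-a.e.\ $x$. Under the additional hypothesis, $S_x$ therefore consists of vertices of $\sigma(x)$, and $\Theta=0$.
\ep

\section{An example in two dimensions}\label{sec:example}

We consider the planar cost of \cite{DM},
\[
c(x,y)=x\cdot Q(y),\qquad Q(y):=(y_1^2+2y_2^2,\ 2y_1^2+y_2^2).
\]
Let $\mu$ be uniform on $[-s,s]^2$, with $s>0$ small. For $x$ in this square, the equation $Q(y)=(3,3)+x$ has the four solutions $y_\sigma(x)=(\sigma_1a_1,\sigma_2a_2)$, $\sigma\in\{-1,1\}^2$, where
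\[
a_1=\sqrt{1+(2x_2-x_1)/3},\qquad a_2=\sqrt{1+(2x_1-x_2)/3}.
\]
We give them the weights
\[
\lambda_\sigma(x):=\frac14\Big(1+\frac{\sigma_1x_1}{a_1}+\frac{\sigma_2x_2}{a_2}+\frac{\sigma_1\sigma_2}2\Big).
\]
This defines a martingale coupling $\P$. Its second marginal $\nu$ has a density $g$ which is continuous and positive on $\Yc:=\supp\nu$. The covariance $\Sigma$ of $\nu$ has an invertible limit as $s\to0$. So Assumption \ref{ass:order} holds for small $s$, by means of the kernel $(1+2y\cdot\Sigma^{-1}x)\nu(dy)$. We take $\mu_\eps=\mu$, $\nu_\eps=\nu$ and $\zeta_\eps=\ln g$. The reference measure is then proportional to the Lebesgue measure on $\supp\mu\times\supp\nu$, which is the continuous counterpart of the counting measure in \cite{DM}.

The function $\Delta(x,y):=\frac12|Q(y)-(3,3)-x|^2$ has the form $\varphi(x)+\psi(y)-c(x,y)$ and vanishes $\P$-a.e. So it is a slack. Every optimal coupling satisfies $X=Q(Y)-(3,3)$, hence $\P$ is the only one. As $N_t$ is bounded on $\supp\mu$, Theorems \ref{thm:criteria}(a) and \ref{thm:main} apply, with $\P^*=\P$.

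We now identify $A$. Let $u$ be the difference between a cluster point of $(\psi_\eps)$ and $\psi$. For a.e.\ $x$, both slacks vanish to first order at the four points $y_\sigma(x)$. So $k(x):=\nabla u(y_\sigma(x))$ does not depend on $\sigma$, and
\[
u(y_\sigma)-u(y_{\sigma'})=k\cdot(y_\sigma-y_{\sigma'}).
\]
Differentiating at a.e.\ $x$ gives $(y_\sigma-y_{\sigma'})^t\nabla k=0$ for all $\sigma,\sigma'$. Hence $\nabla k=0$, and $D^2u=0$, $\nu$-a.e. Therefore $A=(\nabla Q)^t\nabla Q$, and $\sqrt{\det A}=12a_1a_2$ at all four points. It follows that $F_x(y_\sigma)=\ln\lambda_\sigma(x)$, up to a term that depends only on $x$.

As $s\to0$, the weights tend to $\frac38$ at $\pm(1,1)$ and to $\frac18$ at $\pm(1,-1)$. The integrand of $\Theta$ tends uniformly to $\ln\frac38-\frac34\ln\frac38-\frac14\ln\frac18=\frac14\ln3$. Consequently,
\[
\lim_{s\to0}\ \lim_{\eps\to0}\frac{\Ub_\eps-\P_\eps[c]}\eps=1+\frac{\ln3}4>\frac d2.
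\]
So \eqref{eq:DM} fails for all small $s$, although the problem has a polynomial dual optimizer and a unique optimal coupling.

\end{document}
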